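\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\nx}{\operatorname{next}}

\title{Many-Targets Shortest Paths inside the Hungarian Method:\\ A Tight Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hungarian method computes a maximum weight matching in a bipartite graph with $n$ nodes per side and $m$ edges by solving $n$ instances of the \emph{single-source many-targets shortest path problem (SSMTSP)}. Earlier probabilistic analyses of the SSMTSP treat a single search with fresh randomness. We analyse the strongly dependent searches that the method really performs. An adversary chooses the graph, the order of the sources and weights in $[0,1]$, and each weight is then perturbed by independent noise (for example, exponential, Laplace or Gumbel) of scale $\sigma\le 1/(2\ln n)$. We prove that every node is settled $O(\sqrt n/\sigma)$ times in expectation. The unmodified method therefore runs in expected time $O((m+n\log n)\sqrt n/\sigma)$, compared with $O((m+n\log n)n)$ in the worst case. We also prove a matching lower bound: the smoothed complexity is $\Theta(m\min\{n,\sqrt n/\sigma\})$ whenever $m=\Omega(n\log^2 n)$. Finally, we show that the expected running time on the classical random assignment problem with exponential costs is $\Theta(n^{5/2})$. There, a search in which a fraction $q$ of the nodes are targets settles $\Theta(\min\{n,1/q^2\})$ nodes, whereas the model with independent targets predicts $1/q$.
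\end{abstract}

\section{Introduction}

Many classical optimisation algorithms are faster in practice than their worst-case bounds suggest. Two lines of research aim at more informative guarantees. In \emph{algorithms with predictions}, the algorithm receives an estimate of the solution and is judged in terms of the estimation error. In \emph{smoothed analysis} \citep{ST}, the algorithm is left as it is, but the adversary's input is perturbed at random.

We consider the \emph{single-source many-targets shortest path problem (SSMTSP)}, which asks for a shortest path from a source to the nearest of several targets in a directed graph with non-negative lengths. Its principal application is weighted bipartite matching. The shortest path version of the Hungarian method \citep{Kuhn,Tomizawa,EK} inserts the $n$ nodes of one side, the \emph{rows}, one at a time. For each row it runs Dijkstra's algorithm until it reaches an unmatched node of the other side, the \emph{columns}. With Fibonacci heaps this takes time $O(n(m+n\log n))$ on a graph with $m$ edges \citep{FT}. The method is the core of widely used assignment codes \citep{JV,Crouse}.

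Motivated by this application, \citet{BMST} introduced a pruning heuristic for the SSMTSP and analysed it on random graphs in which each node is a target independently with probability $q$. \citet{FS} strengthened the heuristic with a prediction of the shortest path distance. They showed that even a perfect prediction may save nothing on a worst-case instance, and bounded the savings on \emph{partial random instances}, where an adversary controls everything except certain edge weights.

These results do not bound the running time of the matching algorithm, for two reasons. First, pruning and distance predictions save queue operations but leave the set of settled nodes unchanged. Second, the instances that the Hungarian method creates are not fresh, even if its input is random. Their lengths are reduced costs shaped by all earlier searches, many of these lengths are exactly zero, and the targets are the columns that no earlier search has chosen. With independent targets, a search settles about $1/q$ nodes. In this paper we ask how many nodes the real searches settle, and whether a little randomness in the weights rules out the worst case on every graph.

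\subsection{Our Contributions}

Our results are as follows. The models are defined in Section~\ref{sec:models}.
\begin{enumerate}
\item We show that, for every graph and every insertion order, noise of scale $\sigma$ limits the expected number of searches that settle any given row to $O(\sqrt n\,(1/\sigma+\log 2\Delta))$, where $\Delta$ is the largest row degree (Theorem~\ref{thm:main} and Corollary~\ref{cor:time}). For constant $\sigma$, the Hungarian method thus solves the \emph{weighted} problem within logarithmic factors of the $O(m\sqrt n)$ bound of \citet{HK} for the unweighted one. To our knowledge, no smoothed bound better than the worst-case bound was known for the method.

\item We prove that this is tight up to a constant factor in all three parameters (Theorem~\ref{thm:tight}). With $n$ nodes per side, $\sigma\le 1/(2\ln n)$ and $m=\Omega(n\log^2n)$, the smoothed complexity is
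\[
\Theta\bigl(m\cdot\min\{n,\sqrt n/\sigma\}\bigr).
\]
The lower bound persists if every search is told its exact shortest path distance.

\item We determine the behaviour of the method on $n\times n$ matrices of independent exponential costs (Theorem~\ref{thm:random}). A search with $qn$ targets settles $\Theta(\min\{n,1/q^2\})$ rows in expectation, and the expected running time is $\Theta(n^{5/2})$. Independent targets would give $O(n^2\log n)$.

\item We derive bounds for Gaussian noise, for predicted dual values, for perfect matchings in arbitrary bipartite graphs (Corollaries~\ref{cor:time}--\ref{cor:order}) and for arbitrary bounded densities (Theorem~\ref{thm:density}). We do not claim that these further bounds are tight.
\end{enumerate}

The idea of the upper bound is short. The dual value of a row decreases whenever the row is settled, so we have to rule out many tiny decreases. We show that a tiny decrease forces a near-tie at a row \emph{on the augmenting path}, however large the search tree is. If that path has at most $L$ rows, a decrease below $\sigma/(4L)$ is therefore unlikely. Noise also makes the total length of all augmenting paths small, so few paths have more than $L$ rows. The two effects balance when $L$ is about $\sqrt n$.

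\subsection{Related Work}

\subparagraph*{Weighted matching.}
For integer weights bounded by $C$, scaling solves the assignment problem in time $O(m\sqrt n\log(nC))$ \citep{GT}, and interior point methods take time $m^{1+o(1)}$ for polynomial $C$ \citep{CKLPPS}. For matrices whose entries are independent and identically distributed within each row, \citet{Karp} obtained expected time $O(n^2\log n)$ by a special use of priority queues. We propose no new algorithm. Our subject is the textbook method, which inspects all edges of every row that it settles.

\subparagraph*{Smoothed analysis.}
The closest result is by \citet{BCMRR}. They bound the expected number of augmentations of the successive shortest path algorithm for minimum cost flow by $O(mn\phi)$ when the costs have densities at most $\phi$. For matching, the number of augmentations is always $n$, and the issue is the size of the searches. Our treatment of near-ties belongs to the tradition of isolation lemmas \citep{MVV,BV}; see \citet{Friedlander} for a recent use of translated optimality cones. Lemma~\ref{lem:length} adapts the stability argument for \emph{Follow the Perturbed Leader} \citep{KV}.

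\subparagraph*{Algorithms with predictions.}
\citet{DILMV}, \citet{CSVZ} and \citet{SO} speed up primal-dual matching algorithms with predicted duals. Their bounds measure the prediction error for integer weights. Corollary~\ref{cor:pred} is an analogue for real weights, in which the noise scale plays the role of the unit.

\subparagraph*{Random assignment.}
Our lower bounds use the law of the dual gaps found by \citet{NPS}. They also use a change of variables from weights to duals and a shortest path forest, which \citet{Mordant} used with a single root to prove a central limit theorem for the optimal cost. We combine it with results on loop-erased walks \citep{Wilson,LPS}.

\subsection{Organisation of Paper}

Section~\ref{sec:prelim} describes the algorithm and the random models. Section~\ref{sec:structure} contains the deterministic part of the analysis. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

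\section{Preliminaries}\label{sec:prelim}

Let $G=(A\cup B,E)$ be a bipartite graph with real edge weights $w$ and no isolated nodes. It has $n$ rows $A$, columns $B$, $m$ edges and largest row degree $\Delta$. For $S\subseteq A$, an \emph{$S$-matching} is a matching whose set of covered rows is exactly $S$. The \emph{assignment problem} asks for an $A$-matching of maximum weight; we assume that one exists. The \emph{maximum weight matching problem} is the special case in which each row is joined to a private \emph{dummy} column by a dummy edge of weight $0$. Dummy edges do not count towards $m$ or the degrees.

Let $M(S)$ be the $S$-matching of maximum weight, and let $W(S)$ be its weight. We assume that every $M(S)$ is unique, which holds almost surely in all our models. Let $\pi_S(b)\in[0,\infty]$ be the amount by which $W(S)$ drops if column $b$ is deleted. For a row $y\notin S$ we have
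\begin{equation}\label{eq:choice}
W(S+y)-W(S)=\max_{b:\,yb\in E}\,\bigl(w_{yb}-\pi_S(b)\bigr),
\end{equation}
and the unique maximiser is the partner of $y$ in $M(S+y)$. A column is \emph{free} if it is unmatched. The \emph{residual graph} of a matching directs its edges from columns to rows, and all other edges from rows to columns. The following facts are classical \citep[see][]{Shapley}.

\begin{lemma}\label{lem:exchange}
Let $a,s\notin S$ be distinct rows.
(i) $M(S)\sd M(S+a)$ is a path from $a$ to a column that is free in $M(S)$.
(ii) $M(S)\sd M(S+a+s)$ consists of two disjoint such paths, starting at $a$ and $s$.
(iii) $\pi_S(b)\le\pi_{S+s}(b)$ for every column $b$.
\end{lemma}
\begin{proof}
Rows of $S$ have degree $0$ or $2$ in the symmetric difference. A path that starts at a new row enters rows only through edges of $M(S)$, so it ends in a free column. Any other component could be exchanged between the two matchings without changing their row sets or their combined weight, contradicting uniqueness. This proves (i) and (ii).

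Exchanging the path from $s$ gives $W(S)+W(S+a+s)\le W(S+a)+W(S+s)$. This does not need uniqueness, and it remains true if we set $W=-\infty$ on sets that cannot be matched. To obtain (iii), let $a$ be an auxiliary row joined only to $b$, with weight $0$.
\end{proof}

\subsection{The Hungarian Method}

Fix an order $a_1,\dots,a_n$ of the rows and let $A_t=\{a_1,\dots,a_t\}$. The method maintains a matching $M$ and dual values $u(a)$ and $p(b)\ge0$. The \emph{reduced cost} $u(a)+p(b)-w_{ab}$ is non-negative for all edges at inserted rows and is zero on $M$. Moreover, $p=0$ on free columns. These conditions certify that $M$ is optimal. Initially $M=\emptyset$ and $p=0$. \emph{Phase $t$} consists of three steps.
\begin{enumerate}
\item Set $u(a_t)=\max_b\,(w_{a_tb}-p(b))$.
\item Solve the SSMTSP in the residual graph on $A_t\cup B$, with source $a_t$, the free columns as targets and the reduced costs as lengths. Let $P_t$ be the shortest path, $D$ its length and $d(\cdot)$ the distance from $a_t$.
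\item Decrease each $u(a)$ by $(D-d(a))^+$, increase each $p(b)$ by $(D-d(b))^+$, and replace $M$ by $M\sd P_t$.
\end{enumerate}
In Step 2, a matched column and its row have the same distance and are treated as one node. Targets are not queued, and Dijkstra's algorithm stops once no key in the queue is smaller than the best tentative distance of a target. A row is \emph{scanned} if it is settled and its edges are inspected. With ties broken in favour of targets, the variants of \citet{BMST} and \citet{FS} scan the same rows, and so does the \textsc{Oracle} benchmark of the latter, which knows $D$.

Let $K(a)$ be the number of phases, other than its own, that scan row $a$. If we use Fibonacci heaps and reset only the labels that were touched, the running time is
\begin{equation}\label{eq:time}
O\Bigl(\sum_{a\in A}(1+K(a))(\deg(a)+\log n)\Bigr)
\quad\text{and}\quad
\Omega\Bigl(\sum_{a\in A}(1+K(a))\deg(a)\Bigr).
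\end{equation}
Define
\[
u_t(a)=W(A_t)-W(A_t-a)\quad(a\in A_t),\qquad
\delta_t(a)=u_{t-1}(a)-u_t(a)\quad(a\in A_{t-1}).
\]
The next lemma rests on the well-known interpretation of extreme duals as marginal values \citep{Leonard}.

\begin{lemma}\label{lem:scan}
After phase $t$ we have $u=u_t$ on $A_t$. In particular, $\delta_t\ge0$. A row $a\in A_{t-1}$ is scanned in phase $t$ if and only if $\delta_t(a)>0$.
\end{lemma}
\begin{proof}
Call an edge \emph{tight} if its reduced cost is zero. We claim that, after each phase, every inserted row can be reached from a column with $p=0$ by a tight path in the residual graph. Step 3 makes the shortest paths to all nodes with $d\le D$ tight. It reverses $P_t$, whose last column $z$ keeps $p(z)=0$. So a row with $d\le D$ is reached from $z$: follow the reversed $P_t$ to the last node of the row's shortest path that lies on $P_t$, and continue along that shortest path. If a row has $d>D$, so do all nodes of its old tight path, and that path is unaffected. The claim follows by induction.

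Flipping the tight path to $a$ yields an $(A_t-a)$-matching of tight edges that covers all columns with $p>0$. It is optimal by duality, and its weight is $W(A_t)-u(a)$. Hence $u=u_t$ and $\delta_t(a)=(D-d(a))^+$.

All rows with $d<D$ are scanned. To see that the search then stops, consider an edge $yz$ with $y\in A_{t-1}$ and $z$ free. By Lemma~\ref{lem:exchange}(i), $z$ is also free in $M(A_{t-1}-y)$, so uniqueness gives $w_{yz}<u_{t-1}(y)$. The edge thus has positive length. Hence the last row of $P_t$ is the source or has $d<D$.
\end{proof}

\subsection{Random Models}\label{sec:models}

An adversary fixes the graph, the order of the rows and a density $\psi_e$ for each non-dummy edge $e$. The weights are then drawn independently. We call a density $\psi$ \emph{$\sigma$-smooth} if
\begin{equation}\label{eq:smooth}
\psi(x+h)\ge e^{-h/\sigma}\psi(x)\qquad\text{for all }x\in\mathbb R\text{ and }h\ge0.
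\end{equation}
In the \emph{perturbed model}, $w_e=\mu_e+\sigma\xi_e$, where $\mu_e\in[0,1]$ is arbitrary, $\xi_e$ has a $1$-smooth density and $\EE[e^{|\xi_e|/2}]\le4$. The standard exponential, Laplace, logistic and Gumbel distributions all qualify. In the \emph{bounded density model}, the $\psi_e$ are arbitrary densities on $[0,1]$ with values at most $\phi$. Note that $\phi\ge1$.

\section{Structure of the Searches}\label{sec:structure}

Fix a phase $t$ and a row $a\in A_{t-1}$. Write $s=a_t$ and $S=A_{t-1}-a$, so that
\[
\delta:=\delta_t(a)=W(S+a)+W(S+s)-W(S)-W(S+a+s).
\]
Consider the triple $\tau=(M_0,M_a,M_s)=(M(S),M(S+a),M(S+s))$ and the paths $Q_a=M_0\sd M_a$ and $Q_s=M_0\sd M_s$. We call $\tau$ \emph{intersecting} if these paths share a node. For an edge $e$ in none of the three matchings, define its \emph{gap}
\[
\gamma(e)=\min\bigl\{W(I)-w(N)\;:\;I\in\{S+a,\,S+s\},\ N\text{ is an $I$-matching containing }e\bigr\}\in(0,\infty].
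\]

\begin{lemma}\label{lem:merge}
We have $\delta>0$ if and only if $\tau$ is intersecting. In this case, $R=M_a\sd M_s$ is a path from $s$ to $a$ without dummy edges, and at the rows of $R$ the three matchings use only edges of $R$. Moreover, every edge of $M(A_t)\setminus(M_0\cup M_a\cup M_s)$ has gap at most $\delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:exchange}(ii), $M_0\sd M(A_t)$ consists of disjoint paths $Q'_a$ and $Q'_s$. The matchings $M_0\sd Q'_a$ and $M_0\sd Q'_s$ have combined weight $W(S+a)+W(S+s)-\delta$, so each is within $\delta$ of optimal. This proves the claim about gaps. If $\delta=0$, it also gives $Q_a=Q'_a$ and $Q_s=Q'_s$, so these paths are disjoint. Conversely, if $Q_a$ and $Q_s$ are disjoint, the matching $M_0\sd Q_a\sd Q_s$ shows that $\delta\le0$.

Now let $\tau$ be intersecting. In the residual graph of $M_0$, give matching edges length $w_e$ and all other edges length $-w_e$. There is no negative cycle, and $Q_a$ and $Q_s$ are the unique shortest paths from $a$ and $s$ to the free columns. Let $x$ be the first node of $Q_s$ on $Q_a$. It is a column, because a row can be entered only from its partner. The parts of $Q_a$ and $Q_s$ after $x$ are both shortest paths from $x$ to the free columns. Following $Q_s$ up to $x$ and then $Q_a$ is therefore a shortest simple path from $s$, so it equals $Q_s$.

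Hence $R=Q_a\sd Q_s$ follows $Q_s$ to $x$ and then $Q_a$ backwards. At each inner row of $R$, the matching $M_0$ agrees with $M_a$ or with $M_s$. Each column of $R$ has two neighbours, so it is not a dummy.
\end{proof}

Let $y_1=s,y_2,\dots,y_r=a$ be the rows of $R$ in order. A \emph{side edge} of $y_j$ is an edge at $y_j$ that is not in $R$. The following lemma locates the edge that is responsible for a small value of $\delta$.

\begin{lemma}[Key Lemma]\label{lem:key}
Suppose that $\delta>0$. There is an index $J$ such that $y_1,\dots,y_J$ are the first $J$ rows of the augmenting path $P_t$. In phase $t$, each $y_j$ with $j<J$ receives its edge of $M_s$, and $y_J$ receives a side edge $e^*$ with $\gamma(e^*)\le\delta$.
\end{lemma}
\begin{proof}
The path $P_t=M_a\sd M(A_t)$ starts at $y_1$. Suppose that $y_j$ lies on $P_t$ and receives its edge of $M_s$. Then $j<r$, because $M_s$ does not cover $a$. The column of this edge is matched to $y_{j+1}$ in $M_a$, so $y_{j+1}$ is the next row of $P_t$. Let $y_J$ be the first row that does not receive an edge of $M_s$. Since it lies on $P_t$, its new edge $e^*$ is not in $M_a$ either. So $e^*$ is a side edge, and Lemma~\ref{lem:merge} bounds its gap.
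\end{proof}

The point is that $R$ is determined by $\tau$, and that gaps can be enlarged without changing $\tau$. For a fixed intersecting triple $\tau$, let $C_\tau$ be the set of weight vectors for which its three matchings are the unique optima. Up to a null set, the sets $C_\tau$ partition the event $\{\delta>0\}$.

\begin{lemma}\label{lem:move}
Let $w\in C_\tau$ and $h\ge0$. Each of the following moves stays in $C_\tau$ and decreases no gap.
(i) Add $h$ to the edges of $R$ at a row $y_j$. This increases the gaps of all side edges of $y_j$ by exactly $h$.
(ii) Subtract $h$ from a non-dummy side edge. This increases its gap by exactly $h$.
\end{lemma}
\begin{proof}
In (i), every matching of $\tau$ that covers $y_j$ gains $h$, by Lemma~\ref{lem:merge}. Any other matching gains $h$ if it uses an edge of $R$ at $y_j$, and nothing otherwise. In (ii), the matchings containing the side edge lose $h$, and none of them belongs to $\tau$.
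\end{proof}

Finally, we describe when a row changes its partner. Let $y\in A_{t-1}$, $\pi=\pi_{A_{t-1}-y}$ and $\pi'=\pi_{A_t-y}$. For an edge $e=yb$ with $\pi(b)<\infty$, put
\[
H_t(e)=\pi'(b)-\pi(b)\ge0,\qquad g_t(e)=w_e-\pi(b)-\max_{c\ne b}\,(w_{yc}-\pi(c)).
\]
Note that $\pi$, $\pi'$ and $H_t(e)$ do not depend on the weights at $y$. By \eqref{eq:choice}, $y$ holds $e$ before phase $t$ if and only if $g_t(e)>0$.

\begin{lemma}\label{lem:leave}
Suppose that $g_t(e)>0$. Then $\delta_t(y)\ge\min\{g_t(e),H_t(e)\}$, and $y$ gives up $e$ in phase $t$ only if $g_t(e)<H_t(e)$. In particular, a dummy edge is never given up.
\end{lemma}
\begin{proof}
We have $w_e-\pi'(b)=u_{t-1}(y)-H_t(e)$. For $c\ne b$, Lemma~\ref{lem:exchange}(iii) gives $w_{yc}-\pi'(c)\le u_{t-1}(y)-g_t(e)$. Now apply \eqref{eq:choice}. A dummy edge has $H_t(e)=0$.
\end{proof}

\section{Upper Bounds on the Number of Scans}\label{sec:upper}

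\subsection{Smooth Weights}

We first show that a row rarely lies on an augmenting path.

\begin{lemma}\label{lem:length}
If all densities are $\sigma$-smooth, then $\PP(y\in P_t)\le\EE[\delta_t(y)]/\sigma$ for every $y\in A_{t-1}$.
\end{lemma}
\begin{proof}
Fix a non-dummy edge $e$ at $y$ and condition on all other weights. Then $H=H_t(e)$ is fixed. If $g=g_t(e)$ is infinite, $y$ does not give up $e$. Otherwise $g$ is a translate of $w_e$ and has a $\sigma$-smooth density $\psi$. Integrating \eqref{eq:smooth} over $h$ gives $\PP(g>x)\ge\sigma\psi(x)$. By Lemma~\ref{lem:leave}, $y$ gives up $e$ with probability at most
\[
\int_0^H\psi(x)\,dx\le\frac1\sigma\int_0^H\PP(g>x)\,dx
=\frac1\sigma\,\EE\bigl[\min\{g,H\}\one_{g>0}\bigr]\le\frac1\sigma\,\EE\bigl[\delta_t(y)\one_{g>0}\bigr].
\]
Remove the conditioning and sum over $e$. The events $g_t(e)>0$ are disjoint.
\end{proof}

Let $\rho_a=\sum_t\EE[\delta_t(a)]$ be the expected total decrease of $u(a)$ after the phase that inserts $a$, and let $\rho=\sum_{a\in A}\rho_a$. We can now prove our main theorem.

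\begin{theorem}\label{thm:main}
Suppose that all densities are $\sigma$-smooth and that $\rho<\infty$. Then, for every graph, every order and every row $a$,
\[
\EE[K(a)]\le\frac{10\sqrt{\rho_a\,\rho}}{\sigma}.
\]
\end{theorem}
\begin{proof}
Let $L$ be a positive integer and $\varepsilon=\sigma/(4L)$. Fix a phase $t$ with $a\in A_{t-1}$ and an intersecting triple $\tau$. Let $Z_\tau\subseteq C_\tau$ be the event that a side edge of some $y_j$ with $j\le L$ has gap at most $\varepsilon$. Let $v$ be the indicator vector of the edges of $R$ at these rows. There are at most $2L$ such edges, and none is a dummy.

Gaps are positive on $C_\tau$, so Lemma~\ref{lem:move}(i) gives $C_\tau+\varepsilon v\subseteq C_\tau\setminus Z_\tau$. By \eqref{eq:smooth} and independence,
\[
\PP(C_\tau\setminus Z_\tau)\ge\PP(C_\tau+\varepsilon v)\ge e^{-2L\varepsilon/\sigma}\,\PP(C_\tau)\ge\tfrac12\PP(C_\tau).
\]
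Hence $\sum_\tau\PP(Z_\tau)\le\frac12\PP(\delta_t(a)>0)$.

Let $\ell_t$ be the number of rows of $A_{t-1}$ on $P_t$. If $0<\delta_t(a)\le\varepsilon$ and $\ell_t<L$, then the Key Lemma holds with $J\le L$, so some $Z_\tau$ occurs. Therefore
\[
\PP(\delta_t(a)>0)\le\PP(\ell_t\ge L)+\PP(\delta_t(a)>\varepsilon)+\tfrac12\PP(\delta_t(a)>0).
\]
We rearrange, apply Markov's inequality and sum over $t$. Lemma~\ref{lem:length} gives $\sum_t\EE[\ell_t]\le\rho/\sigma$, and so, by Lemma~\ref{lem:scan},
\[
\EE[K(a)]\le\frac{2\rho}{\sigma L}+\frac{8L\rho_a}{\sigma}.
\]
If $\rho_a=0$, then $K(a)=0$ almost surely. Otherwise let $x=\sqrt{\rho/\rho_a}\ge1$ and $L=\lceil x/2\rceil\in[x/2,x]$. On this interval, $2x^2/L+8L\le10x$.
\end{proof}

\subsection{Running Times}

It remains to bound $\rho_a$. In the perturbed model, Jensen's inequality gives $\EE[\max_b|\xi_{ab}|]\le2\ln(4\Delta)$. The expected difference between the largest and the smallest weight at a row, including a dummy edge, is thus at most
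\[
\Lambda:=1+4\sigma\ln(4\Delta).
\]

\begin{corollary}\label{cor:time}
Consider the maximum weight matching problem in any bipartite graph, or the assignment problem in a complete bipartite graph. In the perturbed model, $\EE[K(a)]\le10\sqrt n\,\Lambda/\sigma$ for every row $a$, and the expected running time is
\[
O\bigl((m+n\log n)\sqrt n\,(1/\sigma+\log2\Delta)\bigr).
\]
If the $\xi_e$ are standard Gaussians, the same running time holds with $\sqrt{\log m}/\sigma+\log m$ as the last factor.
\end{corollary}
\begin{proof}
By \eqref{eq:choice}, $u_t(a)\le\max_bw_{ab}$. We also have $u_n(a)\ge\min_bw_{ab}$, because $a$ is adjacent to a column that is free in $M(A-a)$. So $\rho_a\le\Lambda$, and we apply Theorem~\ref{thm:main} and \eqref{eq:time}.

For Gaussian noise, assume $m\ge2$ and let $\theta=2\sqrt{\ln m}$. In the Gaussian density, replace $x^2/2$ by its tangent $\theta x-\theta^2/2$ for $x>\theta$, and normalise. The new density is $(1/\theta)$-smooth and gives $\EE[\max_b|\xi_{ab}|]=O(\theta)$. Theorem~\ref{thm:main} then yields $\EE[K(a)]=O(\sqrt n\,(1+\sigma\theta)\theta/\sigma)$. The total variation distance between the two densities is at most $e^{-\theta^2/2}=m^{-2}$. Since $K(a)\le n\le m$, the replacement changes $\EE[K(a)]$ by at most $1$.
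\end{proof}

A predicted distance cannot reduce the number of scans, but predicted duals can. Let $|A|=|B|$, and call $p^*\in\mathbb R^B$ \emph{optimal} if there is a $u^*$ with $u^*(a)+p^*(b)\ge w_{ab}$ on all edges and equality on $M(A)$. Let $\hat p$ be a prediction that is fixed before the weights are drawn, and let $\eta=\EE[\min_{p^*}\|p^*-\hat p\|_\infty]$ be its error. We run the method on the weights $w_{ab}-\hat p(b)$, which have the same optimal assignment.

\begin{corollary}\label{cor:pred}
If all densities are $\sigma$-smooth, this takes expected time $O((m+n\log n)(1+\sqrt n\,\eta/\sigma))$ on every graph with a perfect matching.
\end{corollary}
\begin{proof}
Translation preserves smoothness, so assume $\hat p=0$. Let $x$ be the least norm of an optimal vector. Adding $x$ to all its entries gives an optimal $p^*$ with $0\le p^*\le2x$. By duality, $W(A-a)\le W(A)-u^*(a)$. Thus $u_n(a)\ge u^*(a)\ge\max_bw_{ab}-2x$, and $\rho_a\le2\eta$.
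\end{proof}

In a sparse assignment problem without predictions, a dual value may have to move by $\Omega(n)$. A random order still keeps the number of scans well below $n^2$.

\begin{corollary}\label{cor:order}
Consider the assignment problem in any bipartite graph in the perturbed model. If the rows are inserted in uniformly random order, the expected total number of scans is $O(n^{7/4}\sqrt{\Lambda/\sigma})$.
\end{corollary}
\begin{proof}
Let $c_t(a)=\max_bw_{ab}-u_t(a)\ge0$. By symmetry, $\bar c_t=\EE[c_t(a_i)]$ is the same for all $i\le t$. Taking $i=1$ shows that $\bar c_t$ is non-decreasing. Taking $i=t$ and using $\sum_tu_t(a_t)=W(A)$ shows that $\sum_t\bar c_t\le n\Lambda$. So $\bar c_{n-j}\le n\Lambda/j$ for $1\le j<n$.

For each order, apply Theorem~\ref{thm:main} to its first $n-j$ rows. On average over the order, this instance has $\rho\le n^2\Lambda/j$. Since $\sum_a\sqrt{\rho_a\rho}\le\sqrt n\,\rho$ and the last $j$ phases scan at most $nj$ rows, the expected total is at most $n+10n^{5/2}\Lambda/(\sigma j)+nj$. Take $j=\lceil n^{3/4}\sqrt{\Lambda/\sigma}\,\rceil$. If this is at least $n$, the claim is trivial.
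\end{proof}

\subsection{Bounded Densities}

Uniform weights are not smooth, because the translation in the proof of Theorem~\ref{thm:main} can leave their support. We handle this by counting separately the phases in which a weight has no room to move.

\begin{theorem}\label{thm:density}
For the maximum weight matching problem in the bounded density model, every row $a$ satisfies $\EE[K(a)]\le9\phi\bigl(\sum_{y\in A}\deg(y)^2\bigr)^{1/2}\le9\phi\Delta\sqrt n$.
\end{theorem}
\begin{proof}
Fix $\varepsilon>0$, a phase $t$ and an intersecting triple $\tau$. List the side edges $e_1,e_2,\dots$ of $y_1,\dots,y_r$ row by row, with the dummy edge last in each row. If $e_i$ is not a dummy, let $v_i$ be minus its unit vector. Otherwise let $v_i$ be the indicator vector of the edges of $R$ at its row. The supports of the $v_i$ are disjoint and have sizes $k_i\in\{1,2\}$. Call $e_i$ \emph{close} if $\gamma(e_i)\le\varepsilon$, and \emph{blocked} if
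\begin{equation}\label{eq:blocked}
\int_0^\infty\prod_{e:\,v_i(e)\ne0}\psi_e\bigl(w_e+xv_i(e)\bigr)\,dx\le\varepsilon\phi^{k_i}.
\end{equation}
Let $U_i\subseteq C_\tau$ be the event that no edge before $e_i$ is close or blocked. Let $X_i\subseteq U_i$ be the event that $e_i$ is close and not blocked, and $Y_i\subseteq U_i$ the event that $e_i$ is blocked.

We claim that $\PP(X_i)\le\PP(Y_i)$. Consider a line parallel to $v_i$, with the integrand of \eqref{eq:blocked} as its mass density. By Lemma~\ref{lem:move}, the points of $X_i$ on the line lie in a parameter interval of length $\varepsilon$, so they have mass at most $\varepsilon\phi^{k_i}$. If there is such a point, the ray from it in direction $v_i$ stays in $U_i$ and has mass more than $\varepsilon\phi^{k_i}$. The points of this ray at which $e_i$ is blocked have mass exactly $\varepsilon\phi^{k_i}$ and lie in $Y_i$. The claim follows from Fubini's theorem.

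All the events $X_i$ and $Y_i$ are disjoint, so $\PP(\bigcup_iX_i)\le\frac12\PP(C_\tau)$. Call phase $t$ \emph{obstructed} if $\delta_t(a)>0$ and the edge $e^*$ of the Key Lemma, or an earlier edge of the list, is blocked. On $C_\tau\setminus\bigcup_iX_i$, if $\delta_t(a)\le\varepsilon$, then $e^*$ is close and hence the phase is obstructed. Summing over $\tau$ and $t$, and using $\sum_t\delta_t(a)\le1$, we get
\begin{equation}\label{eq:obstructed}
\EE[K(a)]\le2/\varepsilon+2\,\EE[\text{number of obstructed phases}].
\end{equation}

We charge each obstructed phase to the row $y$ of its first blocked edge. This row lies on $P_t$. We use that $\sum_tH_t(e)\le1$ for every edge $e$, since dummy edges ensure $\pi_S\le1$. We also use the following consequence of Fubini's theorem: two fixed edges $e,e'$ satisfy \eqref{eq:blocked} and have $w_e-w_{e'}$ in a given interval of length $h$ with probability at most $\varepsilon\phi^2h$. There are three cases.

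\emph{Case 1: the blocked edge $e$ is not a dummy.} Condition \eqref{eq:blocked} depends only on $w_e$ and has probability at most $\varepsilon\phi$. Given $w_e$, Lemma~\ref{lem:leave} shows that $y$ gives up each other edge at most $\phi$ times in expectation. It gives up $e$ at most once more often than all other edges together. Counting also its own phase, $y$ lies on at most $2+2\phi(\deg(y)-1)\le2\phi\deg(y)$ paths in expectation. Summing over $e$, this case contributes at most $2\varepsilon\phi^2\deg(y)^2$.

\emph{Case 2: the blocked edge is a dummy, and either $y=a_t$ or this edge is $e^*$.} This happens at most twice for $y$. It requires some edge or pair of edges at $y$ to satisfy \eqref{eq:blocked} in the increasing direction. This has probability at most $\varepsilon\phi\deg(y)+2\varepsilon\phi^2\binom{\deg(y)}2\le\varepsilon\phi^2\deg(y)^2$. The case contributes at most $2\varepsilon\phi^2\deg(y)^2$.

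\emph{Case 3: otherwise.} The blocked edge is the dummy edge of $y=y_j$ with $1<j<J$. So $y$ moves from one of its edges in $R$, say $e=yb$, to the other, $e'=yb'$. By \eqref{eq:choice}, this requires
\[
\pi(b)-\pi(b')<w_e-w_{e'}<\pi'(b)-\pi'(b').
\]
This interval has length at most $H_t(e)$ and is independent of the weights at $y$. Summing over $t$ and the pairs $(e,e')$, the case contributes at most $\varepsilon\phi^2\deg(y)^2$.

By \eqref{eq:obstructed}, $\EE[K(a)]\le2/\varepsilon+10\varepsilon\phi^2\sum_y\deg(y)^2$. Optimising $\varepsilon$ gives the constant $2\sqrt{20}<9$.
\end{proof}

For example, on any graph of bounded degree with uniform weights in $[0,1]$, the $n$ searches together scan $O(n^{3/2})$ rows in expectation.

\section{Lower Bounds on the Number of Scans}\label{sec:lower}

\subsection{The Shortest Path Forest}

Let $G$ be the complete $n\times n$ graph with independent weights. Suppose that all weights in column $b$ have the same absolutely continuous distribution function $F_b>0$, and put $\chi_b=F_b'/F_b$. Fix a set $S$ of $k<n$ rows. Let $T$ be the set of free columns of $M(S)$, and let $\pi=\pi_S$.

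With the lengths from the proof of Lemma~\ref{lem:merge}, $\pi(b)$ is the distance from $b$ to $T$ in the residual graph of $M(S)$. (To see this, insert an auxiliary row joined only to $b$.) Almost surely the shortest paths are unique and form a forest rooted at $T$. Let $\nx(b)$ be the column that follows $b\notin T$ in this forest. The augmenting path of a new row $a$ goes to the column that maximises $w_{ab}-\pi(b)$ and then follows the forest. Define $\Psi(u)=\prod_{c\in B}F_c(u+\pi(c))$ and
\[
\omega(b)=\int_{\mathbb R}\chi_b(u+\pi(b))\,\Psi(u)\,du,\qquad
\kappa(b,c)=\int_{\mathbb R}\chi_b(u+\pi(b))\,\chi_c(u+\pi(c))\,\Psi(u)\,du.
\]
Given the weights at $S$, a new row goes to $b$ with probability $\omega(b)$. We assume $0<\kappa<\infty$, which holds in both applications, and write $\kappa(b,U)=\sum_{c\in U}\kappa(b,c)$. The next lemma is a many-roots version of the change of variables of \citet{Mordant}.

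\begin{lemma}\label{lem:forest}
The triple $(M(S),\nx,\pi)$ has density $\prod_{b\notin T}\kappa(b,\nx(b))$ with respect to counting measure on matchings and forests and Lebesgue measure on $(\pi(b))_{b\notin T}\in(0,\infty)^k$.
\end{lemma}
\begin{proof}
For a row $y$ with partner $b$, let $u_y=w_{yb}-\pi(b)$. Almost surely, $w_{yc}\le u_y+\pi(c)$ for all $c$, with equality exactly for $c\in\{b,\nx(b)\}$. Conversely, if $\pi$ is zero on $T$ and positive elsewhere, these conditions certify the matching, the distances and the forest.

The linear map from $(u,\pi)$ to the $2k$ weights with equality is integral. So is its inverse, which is computed along the forest from the roots. Its determinant is therefore $\pm1$. After we integrate out the other weights, row $y$ contributes the factor $\chi_b(u_y+\pi(b))\,\chi_c(u_y+\pi(c))\,\Psi(u_y)$ with $c=\nx(b)$. Now integrate over $u_y$.
\end{proof}

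Given $M(S)$ and $\pi$, consider the random walk on $B$ that starts with law $\omega$, steps from $b$ to $c$ with probability $\kappa(b,c)/\kappa(b,B)$, and ends on reaching $T$. Let $X$ and $Y$ be two independent such walks, including their end points. Let $\mathrm{LE}(X)$ be the path obtained from $X$ by erasing loops in the order in which they are created. We use two known results.

\begin{proposition}\label{prop:walks}
(i) \citep{Wilson} Draw a forest rooted at $T$ with probability proportional to $\prod_{b\notin T}\kappa(b,\nx(b))$. Its paths from two independent columns of law $\omega$ meet with probability $\PP(\mathrm{LE}(X)\cap Y\ne\emptyset)$.

(ii) \citep[Lemma~1.2 and Remark~1.3]{LPS} Any two independent transient or killed Markov chains with the same transition probabilities satisfy $\PP(\mathrm{LE}(X)\cap Y\ne\emptyset)\ge2^{-8}\,\PP(X\cap Y\ne\emptyset)$.
\end{proposition}

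Let $N(b)$ be the expected number of visits of the walk to $b$, and put $\nu=\sum_bN(b)^2$.

\begin{lemma}\label{lem:collision}
Let $a\in A_{t-1}$ and $S=A_{t-1}-a$. Suppose that $\beta\ge0$ satisfies $\kappa(b,c)\le\beta(c)\,\kappa(b,T)$ for all $b\notin T$ and $c\in B$. Then
\[
\frac{2^{-11}\,\nu}{1+\sum_c\beta(c)^2}\le\PP\bigl(\delta_t(a)>0\mid M(S),\pi\bigr)\le\nu.
\]
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:merge} and~\ref{lem:forest} and Proposition~\ref{prop:walks}(i), the probability equals $\PP(\mathrm{LE}(X)\cap Y\ne\emptyset)$. Let $I$ count the pairs of times at which $X$ and $Y$ are at the same column. Then $\EE[I]=\nu$, which gives the upper bound.

From any start, the expected number of steps into $c$ is at most $\beta(c)$ times the expected number of steps into $T$, which is at most $1$. The expected number $\Gamma(b,c)$ of visits to $c$ by a walk started at $b$ is thus at most $\one_{b=c}+\beta(c)$. By the Markov property,
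\[
\EE[I^2]\le\sum_{b,c}\bigl(N(b)\Gamma(b,c)+N(c)\Gamma(c,b)\bigr)^2
\le4\sum_{b,c}N(b)^2\Gamma(b,c)^2\le8\nu\Bigl(1+\sum_c\beta(c)^2\Bigr).
\]
Now use $\PP(I>0)\ge\EE[I]^2/\EE[I^2]$ and Proposition~\ref{prop:walks}(ii).
\end{proof}

\subsection{Random Assignment Instances}

Suppose that the costs $-w_{ab}$ are independent exponential variables of mean $1$. In our notation, the theorem of \citet{NPS} on optimal matchings with one column deleted reads as follows.

\begin{proposition}[\citealp{NPS}]\label{prop:nps}
Let $f=n-k\ge1$, and let $0=\pi_1=\dots=\pi_f<\pi_{f+1}<\dots<\pi_n$ be the sorted values of $\pi$. The gaps $\pi_{i+1}-\pi_i$, for $f\le i<n$, are independent exponential variables with rates $i(n-i)$.
\end{proposition}

\begin{theorem}\label{thm:random}
Let $q=(n-t+1)/n$ be the fraction of columns that are targets in phase $t$. On an $n\times n$ matrix of independent exponential costs, this phase scans $\Theta(\min\{n,1/q^2\})$ rows in expectation. In expectation, the Hungarian method performs $\Theta(n^{3/2})$ scans and takes time $\Theta(n^{5/2})$.
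\end{theorem}
\begin{proof}
Let $a\in A_{t-1}$ and $S=A_{t-1}-a$, so that $f=|T|=n-t+2$. Here $F_b(x)=e^{\min\{x,0\}}$ and $\chi_b(x)=\one_{x<0}$. With $\Phi(\alpha)=\sum_c(\alpha-\pi(c))^+$, the substitution $\alpha=-u$ gives
\[
\omega(b)=\int_{\pi(b)}^\infty e^{-\Phi},\qquad
\kappa(b,c)=\min\{\omega(b),\omega(c)\},\qquad
\kappa(b,B)=\int_{\pi(b)}^\infty\Phi'e^{-\Phi}=e^{-\Phi(\pi(b))}.
\]
The function $\omega$ is largest on $T$. So $\kappa(b,T)=f\omega(b)$, and we may take $\beta=1/f$. The visit counts are the unique solution of
\[
N(c)=\omega(c)+\sum_{b\notin T}N(b)\,\frac{\kappa(b,c)}{\kappa(b,B)}.
\]
Since $\kappa$ is symmetric, $N(c)=\kappa(c,B)/f$ solves this system. Therefore
\[
\nu=\frac1{f^2}\sum_{j=1}^ne^{-2\Phi(\pi_j)}\le\frac n{f^2}=\sum_c\beta(c)^2.
\]
We have $\Phi(\pi_j)=\sum_{i<j}i(\pi_{i+1}-\pi_i)$. For $j\le\lceil n/2\rceil$, Proposition~\ref{prop:nps} gives $\EE[\Phi(\pi_j)]=\sum_{f\le i<j}1/(n-i)\le1$. By Jensen's inequality, $\EE[\nu]\ge n/(2e^2f^2)$.

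Lemma~\ref{lem:collision} now yields $\PP(\delta_t(a)>0)=\Theta(\min\{1,n/f^2\})$. As $f=\Theta(qn)$, the expected number of rows scanned in phase $t$ is $1+(t-1)\,\Theta(\min\{1,1/(q^2n)\})$. This is $\Theta(\min\{n,1/q^2\})$ both for $t\le n/2$ and for $t>n/2$. Summing over $t$ gives $\Theta(n^{3/2})$, and \eqref{eq:time} gives the running time.
\end{proof}

\subsection{Tight Instances}

By Theorem~\ref{thm:random}, a search scans a constant fraction of the rows once only about $\sqrt n$ targets remain. An adversary can prolong this situation by arranging the columns in blocks of size $\sqrt n$ that become competitive one after another.

\begin{theorem}\label{thm:tight}
Let $n$ be sufficiently large and $0<\sigma\le1/(2\ln n)$. The perturbed model contains
\begin{itemize}
\item[(i)] an assignment instance on the complete $n\times n$ graph with Gumbel noise, and
\item[(ii)] for every $d$ with $360\ln^2n\le d\le n$, a maximum weight matching instance with $n$ rows, at most $n$ columns and all row degrees in $[d/2,2d]$,
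\end{itemize}
on which the expected number of scans is $\Omega(n\min\{n,\sqrt n/\sigma\})$. The expected running time on these instances is $\Omega(m\min\{n,\sqrt n/\sigma\})$.
\end{theorem}
\begin{proof}
Let $h=\lceil\sqrt n\,\rceil$ and $z=\lfloor\min\{1/(4\sigma),\,n/(2h)\}\rfloor$. Then $\frac12\ln n-1\le z\le h/2$. Form $z$ blocks of $h$ columns each, and call the remaining columns \emph{main}. There are at least $n/2$ main columns. Put $\mu_{ab}=\frac12$ if $b$ is main, and $\mu_{ab}=\frac12-i\sigma\ge\frac14$ if $b$ is in block $i\in\{1,\dots,z\}$. Let the $\xi_{ab}$ be standard Gumbel variables, so that $e^{-\xi_{ab}}$ is exponential with mean $1$. Subtracting $\frac12$ from all weights and dividing by $\sigma$ does not affect the scans. It gives $F_b(x)=\exp(-c_be^{-x})$, where $c_b=1$ on main columns and $c_b=e^{-i}$ on block $i$.

\emph{The walk.} Let $|S|=k<n$. Put $x_b=c_be^{-\pi(b)}$, $Z=\sum_bx_b$ and $c(T)=\sum_{b\in T}c_b$. Then $\Psi(u)=\exp(-Ze^{-u})$, $\omega(b)=x_b/Z$ and $\kappa(b,b')=x_bx_{b'}/Z^2$. The walk thus consists of independent samples from $\omega$. Hence $N(b)=x_b/c(T)$, and we may take $\beta=N$. For $k=t-2$, Lemma~\ref{lem:collision} gives
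\begin{equation}\label{eq:gumbel}
\PP(\delta_t(a)>0)\ge2^{-11}\,\EE\Bigl[\frac\nu{1+\nu}\Bigr],\qquad\nu=\frac{\sum_bx_b^2}{c(T)^2}.
\end{equation}

\emph{The law of $T$ and $x$.} By the weighted Cayley formula, the sum of $\prod_{b\notin T}x_{\nx(b)}$ over all forests rooted at $T$ is $c(T)Z^{k-1}$. We sum the density of Lemma~\ref{lem:forest} over these forests and the $k!$ matchings, and substitute $|d\pi(b)|=dx_b/x_b$. The pair $(T,(x_b)_{b\notin T})$ then has density
\[
k!\,c(T)\,Z^{-k-1}=\int_0^\infty\lambda^k\,c(T)\,e^{-\lambda Z}\,d\lambda\qquad(0<x_b<c_b).
\]
This law can be generated as follows. Take independent exponential variables $E_b$ of mean $1$, let $\lambda$ be the $(k+1)$-st smallest of the ratios $E_b/c_b$, and put
\begin{equation}\label{eq:clocks}
T=\{b:E_b\ge\lambda c_b\},\qquad\lambda x_b=\min\{E_b,\lambda c_b\}.
\end{equation}
Indeed, the joint density of $T$, $(E_b)_{b\notin T}$ and $\lambda$ is $c(T)e^{-\lambda c(T)}\prod_{b\notin T}e^{-E_b}$, and substituting $E_b=\lambda x_b$ gives the integrand above.

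\emph{Proof of (i).} With probability at least $\frac12$, the following three events all occur.
\begin{itemize}
\item[(a)] The main columns satisfy $\max_bE_b\le2\ln n$ and $\sum_bE_b^2\ge n/2$. This fails with probability $o(1)$.
\item[(b)] Every block satisfies $\sum_bE_b^2\le12h$. As $E_b^2$ has mean $2$ and variance $20$, Chebyshev's inequality bounds the failure probability by $z\cdot20h/(10h)^2\le\frac1{10}$.
\item[(c)] At most $zh/2$ block columns have $E_b/c_b\le2\ln n$. Their expected number is at most $h\sum_i\min\{1,2e^{-i}\ln n\}=O(h\ln\ln n)$, so this fails with probability $o(1)$.
\end{itemize}
Suppose that they do, and let $n-zh/2\le k\le n-2$. By (c), $\lambda>2\ln n$. By (a), no main column is in $T$, and so $\lambda^2\sum_bx_b^2\ge n/2$. With $\theta_i=\lambda e^{-i}$, (b) gives
\[
\lambda c(T)=\sum_i\theta_i\,\bigl|\{b\text{ in block }i:E_b\ge\theta_i\}\bigr|
\le\sum_i\min\Bigl\{h\theta_i,\frac{12h}{\theta_i}\Bigr\}\le\frac{13h}{1-1/e}\le21h.
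\]
Hence $\nu\ge n/(2(21h)^2)=\Omega(1)$. By \eqref{eq:gumbel}, each of the corresponding $\Omega(zh)=\Omega(\min\{n,\sqrt n/\sigma\})$ phases scans $\Omega(n)$ rows in expectation.

\emph{Proof of (ii).} We thin out this instance. By Lemma~\ref{lem:scan}, the scans are determined by the values $W(I)$ for the $O(n^2)$ sets $I$ of the form $A_t$ or $A_t-a$. Fix such a set and a row $y\in I$, and take $S=I-y$. By \eqref{eq:choice}, the partner $b$ of $y$ in $M(I)$ minimises $e^{-\xi_{yb}}/x_b$. Given $x$, this minimum is exponential with rate $Z$, so it is at most $6\ln n/Z$ with probability $1-n^{-6}$.

In \eqref{eq:clocks}, with probability $1-O(n^{-5})$, all $E_b$ are at most $6\ln n$ and at least $n/10$ main columns have $E_b\ge1$. In that case
\[
\max_b\frac{x_b}Z\le\frac{\min\{6\ln n,\lambda\}}{\min\{1,\lambda\}\,n/10}\le\frac{60\ln n}n.
\]
By a union bound, with probability $1-O(n^{-2})$ all matchings $M(I)$ lie in the graph $G'$ formed by the edges with $e^{-\xi_e}\le d/n$. With probability $1-O(n^{-2})$, all row degrees of $G'$ lie in $[d/2,2d]$, by Chernoff's bound. With probability $1-O(n^{-2})$, all original weights are at least $\frac14-\sigma\ln(4\ln n)>0$, so that dummy edges would not improve any $M(I)$.

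When these three events occur, the maximum weight matching instance on $G'$, with the original weights, has the same scans as the instance of (i). There are at most $n^2$ scans, so the exceptional events cost $O(1)$ in expectation. By averaging, the bound of (i) holds conditionally on some fixed graph $G'$ with the required degrees.

Given $G'$, the variables $\xi'_e=\xi_e-\ln(n/d)$ are independent, with density proportional to $e^{-x}\exp(-\frac dne^{-x})$ on $[0,\infty)$. This density is $1$-smooth and at most $2e^{-x}$, so $\EE[e^{|\xi'_e|/2}]\le4$. Finally, $\mu_e+\sigma\ln(n/d)\in[0,1]$. The instance thus belongs to the perturbed model. The bounds on the running time follow from \eqref{eq:time}.
\end{proof}

Corollary~\ref{cor:time}, the trivial bound $K(a)\le n$ and Theorem~\ref{thm:tight} together show that the smoothed complexity of the Hungarian method is $\Theta(m\min\{n,\sqrt n/\sigma\})$ throughout this range of parameters.

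\end{document}
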